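\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\rME}{r_{\mathtt{ME}}}
\newcommand{\rFE}{r_{\mathtt{FE}}}
\newcommand{\eps}{\varepsilon}

\title{An Elementary Proof of the\\ Communication-Privacy-Accuracy Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server that averages data held by many clients faces two limits: the clients' messages must be private, and they must be short. Chen, Kairouz and \"Ozg\"ur showed that under $\eps$-local differential privacy and a budget of $b$ bits, the optimal squared error for the mean of $n$ vectors in the $d$-dimensional unit ball has order $d/(n\min(\eps^2,\eps,b))$. Their proof rests on Kashin's representation and on lower bounds imported from the Fisher information literature. We give a short, self-contained proof of both directions, with explicit constants. The scheme is given by one product formula. The converse works directly with the empirical mean, and follows from an orthogonality identity, Laplace's rule of succession and Hoeffding's lemma. It involves no differentiation, no divergence and no tuning of the prior. The same argument, together with the known local hashing scheme, also proves their theorem on frequency estimation.
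\end{abstract}

\section{Introduction}

Averaging vectors and counting symbols are basic steps in federated learning and analytics. In both tasks the data stay with the clients, who may distrust the server and may have little bandwidth. Chen, Kairouz and \"Ozg\"ur \cite{CKO} found that the costs of these two restrictions do not compound: up to a constant, one pays only for the stricter of them.

The statement is simple, but a complete proof along the lines of \cite{CKO} is long. The upper bound needs frames that admit Kashin's representation, whose existence is a substantial theorem in convex geometry. The lower bound passes to a parametric model and then invokes several earlier results on Fisher information.

This paper shows that neither body of theory is needed. We prove the main theorem of \cite{CKO}, on mean estimation, in full (Theorem~\ref{thm:mean}). We then use the same tools to prove its companion on frequency estimation (Theorem~\ref{thm:freq}). Both carry the same numbers as in \cite{CKO}. We begin with the model.

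\subsection{Problem Formulation}\label{sec:model}

Client $i\in[n]$ holds an arbitrary point $X_i\in\mathcal X$. The clients and the server share a public coin $U$ that is independent of the data. Given the data and the coin, the clients independently send messages $Y_i\sim Q_i(\cdot\,|X_i,U)$. The server's estimate may be any function of $(Y^n,U)$, biased or not.

\paragraph{Privacy and communication constraints}
Fix $\eps>0$ and an integer $b\ge1$. A channel $Q$ is \emph{admissible} if it has at most $2^b$ outputs and is $\eps$-locally differentially private ($\eps$-LDP), meaning that $Q(y|x)\le e^\eps Q(y|x')$ for all $x,x',y$. Each client's channel must be admissible for every value of $U$. An admissible channel satisfies
\begin{equation}\label{eq:leak}
\sum_y\sup_x Q(y|x)\le\min(e^\eps,2^b),
\end{equation}
because each term is at most $1$, and also at most $e^\eps Q(y|x_0)$ for a fixed $x_0$. Throughout we write
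\[
m=\min(\eps^2,\eps,b),\qquad M=\min\big(e^\eps,(e^\eps-1)^2,2^b\big).
\]

\paragraph{Mean estimation}
Here $\mathcal X$ is the Euclidean unit ball of $\mathbb R^d$ and the target is $\bar X=\frac1n\sum_iX_i$. The minimax risk is
$\rME=\inf\sup_{X^n}\E\|\hat X-\bar X\|_2^2$, with the infimum taken over all schemes as above.

\paragraph{Frequency estimation}
Here $\mathcal X=[d]$ with $d\ge2$, and the target is the histogram $D(j)=\frac1n\#\{i:X_i=j\}$. We write $\rFE(\ell_1)$, $\rFE(\ell_2)$ and $\rFE(\ell_\infty)$ for the minimax risks under the losses $\|\cdot\|_1$, $\|\cdot\|_2^2$ and $\|\cdot\|_\infty$.

\paragraph{Tools}
Besides the inequalities of Jensen and Cauchy--Schwarz, the two theorems use two textbook facts.
\begin{itemize}
\item \emph{Laplace's rule.} If a coin's probability of heads is uniform on $[0,1]$, its posterior mean after $a$ heads in $n$ tosses is $(a+1)/(n+2)$.
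\item \emph{Hoeffding's lemma} \cite{Hoe}. If $|\xi|\le c$, then $\E e^{\lambda(\xi-\E\xi)}\le e^{\lambda^2c^2/2}$ for all real $\lambda$.
\end{itemize}

\subsection{Relation to Prior Work}

\begin{table}[t]
\centering\small
\begin{tabular}{|p{3.1cm}|p{6.4cm}|p{3.7cm}|}
\hline
Bound & Earlier proofs & This work\\
\hline
Mean, upper & Kashin's representation \cite{CKO,FGV}, or random directions on the sphere \cite{DJW,Isik} & Product formula (Lemma~\ref{lem:riesz})\\
\hline
Mean, lower & Reduction to a population mean, then van Trees and Fisher information \cite{BHO,BCO,BO}, or Assouad's method and contraction of divergences \cite{DR,ACST} & Lemmas~\ref{lem:proj} and~\ref{lem:one}\\
\hline
Frequency, $\ell_1,\ell_2$ upper & Hadamard recursion \cite{CKO}, or local hashing \cite{WBLJ} & Local hashing\\
\hline
Frequency, $\ell_\infty$ upper & A further Hadamard scheme \cite{CKO} & The mean estimation scheme\\
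\hline
Frequency, lower & Converses for distribution estimation \cite{YB,HMOW,BHO,ACST} & Lemma~\ref{lem:proj} again\\
\hline
\end{tabular}
\caption{What each part of the proof relies on.}\label{tab}
\end{table}

Table~\ref{tab} compares the ingredients. The scheme SQKR of \cite{CKO}, like that of \cite{FGV}, builds on the frames of Lyubarskii and Vershynin \cite{LV}. Later schemes improve the constants or the running time \cite{FT,Isik,AFNNT}. The shortest earlier route to the upper bound that we know is mentioned in the experimental sections of \cite{CKO}: repeat the hemisphere mechanism of Duchi, Jordan and Wainwright \cite{DJW}, with directions drawn from the public coin. We split the budgets in the same way, but replace the hemisphere by a Riesz product. This device from harmonic analysis goes back to Salem and Zygmund \cite{SZ}; see Blei \cite{Blei}. We have not seen it used as a local randomizer. Its advantages over the hemisphere are modest: the coin is finite, there is no integral to evaluate, and the $\ell_\infty$ bound for frequencies is immediate.

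The larger simplification is in the converse. Lower bounds under one constraint appear in \cite{DJW,SYKM,DR}, and \cite{ACST} gives a general framework based on Assouad's method. The shortest earlier proof that we know is the one in \cite{CKO}, which draws on \cite{BHO,BCO} and can be unified through \cite{BO}. It has four steps:
\begin{enumerate}
\item[(a)] reduce the empirical mean to a population mean;
\item[(b)] apply the multivariate van Trees inequality \cite{GL}, with a smooth prior vanishing at the boundary;
\item[(c)] express the Fisher information of the messages through conditional means of the score;
\item[(d)] bound these conditional means under each constraint.
\end{enumerate}
Lemma~\ref{lem:proj} replaces (a)--(c) by one orthogonality identity. Step (d) remains, as Lemma~\ref{lem:one}, and its idea belongs to \cite{BHO,BCO,BO}. In particular, our treatment of $\eps\le1$ follows \cite[Proposition~2]{BCO}. For larger $\eps$ we treat both constraints at once through the sum in \eqref{eq:leak}, whose logarithm is the maximal leakage of \cite{IWK}.

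The closest relative of Lemma~\ref{lem:proj} is the fingerprinting lemma of central differential privacy \cite{BUV}, in the form given by Bun, Steinke and Ullman \cite{BSU}. The uniform prior, and the idea of correlating the estimate with the sampling noise, come from there. Narayanan \cite{Nar} has used conjugate priors to simplify such arguments. What we add is the formulation through two projections, and its use under local constraints.

For frequency estimation, the $\ell_1$ and $\ell_2$ upper bounds use the local hashing scheme of Wang, Blocki, Li and Jha \cite{WBLJ}, with the range capped at $2^b$. We claim no novelty for that part. The converse perturbs pairs of symbols, as in Paninski \cite{Pan}.

\subsection{Our Contributions and Techniques}

\begin{itemize}
\item For mean estimation, we give an encoder in closed form whose error is at most $50d/(nm)$ for all values of the parameters.
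\item We prove the matching converse from a single prior that does not depend on $n$, $\eps$ or $b$. The argument applies to the empirical mean itself and to every estimator.
\item For frequency estimation, we obtain the $\ell_\infty$ upper bound from the same encoder, and both lower bounds from the same orthogonality lemma.
\end{itemize}
We do not revisit the variants in \cite{CKO} that dispense with the public coin for i.i.d.\ data.

\section{Mean Estimation}\label{sec:mean}

\begin{theorem}\label{thm:mean}
For all $n,d,\eps,b$,
\[
\rME\le\frac{50\,d}{nm}.
\]
Moreover, if $m\le d/12$, then
\[
\rME\ge\frac{d}{72\,(d+nm)}.
\]
\end{theorem}

The converse in \cite[Theorem~2.1]{CKO} assumes $m=o(d)$ and $nm>d$. In that regime our lower bound is at least $d/(144\,nm)$, so Theorem~\ref{thm:mean} contains their statement. This section describes the scheme and the two lemmas behind the converse. All proofs are in Appendix~\ref{app:mean}.

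\subsection{Riesz Product Response}\label{sec:scheme}

Kashin's representation writes a vector as a combination of $O(d)$ frame vectors with uniformly small coefficients. The difficulty lies in keeping the frame so small. When the public coin selects the frame vector, however, the size of the frame costs no communication. We may then use all of $\{\pm1\}^d$, and the coefficients become explicit.

\begin{lemma}\label{lem:riesz}
For $\|x\|_2\le1$ and $g\in\{\pm1\}^d$, let
\[
\phi_x(g)=\operatorname{Im}\prod_{j=1}^d(1+\mathrm i\,x_jg_j),\qquad \mathrm i=\sqrt{-1}.
\]
Then $|\phi_x(g)|\le5/3$, and $\E[\phi_x(g)\,g]=x$ when $g$ is uniform.
\end{lemma}

\paragraph{Splitting the budgets}
If $\eps\le1$, let $k=1$ and $\eta=\eps$. Otherwise let $k=\lfloor m\rfloor\ge1$ and $\eta=1$. In both cases
\begin{equation}\label{eq:budget}
k\le b,\qquad k\eta\le\eps,\qquad k\eta^2\ge m/2.
\end{equation}

\paragraph{Encoding and estimation}
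The public coin supplies independent uniform vectors $g_{it}\in\{\pm1\}^d$ for $i\in[n]$ and $t\in[k]$. Given the coin, client $i$ sends $k$ independent signs $Y_{it}$, and the server averages:
\begin{equation}\label{eq:scheme}
\Pr(Y_{it}=\pm1\mid U)=\frac12\Big(1\pm\frac\eta5\,\phi_{X_i}(g_{it})\Big),
\qquad
\hat X=\frac1{nk}\sum_{i,t}\frac5\eta\,Y_{it}\,g_{it}.
\end{equation}

\subsection{A Converse from Two Projections}

For $\theta\in[-1,1]^d$, let $P_\theta$ be the product distribution on $\{\pm1\}^d$ with mean $\theta$. For a channel $Q$ from $\{\pm1\}^d$ to a finite set, put
\[
\rho(Q)=\sup_\theta\ \E\big\|\E[Z\mid Y]-\theta\big\|_2^2,
\qquad Z\sim P_\theta,\quad Y\sim Q(\cdot\,|Z).
\]
This measures how far one message moves the mean of the input.

\begin{lemma}\label{lem:proj}
Draw $\theta$ uniformly from $[-1,1]^d$, then $Z_1,\dots,Z_n$ independently from $P_\theta$, and then $Y_i\sim Q_i(\cdot\,|Z_i)$ independently. Let $\bar Z=\frac1n\sum_iZ_i$. If $\rho(Q_i)\le\rho$ for all $i$, then every $f=f(Y^n)\in\mathbb R^d$ satisfies
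\[
\big(\E\|f-\bar Z\|_2^2\big)^{1/2}\ge\frac{2d/3-\rho}{2\sqrt d+\sqrt{n\rho}}.
\]
\end{lemma}

The idea is to look at the sampling noise $\bar Z-\theta$. An observer who sees the data but not $\theta$ can hardly predict it. Neither can an observer who sees $\theta$ and the messages but not the data. Yet
\[
\bar Z-\theta=(\bar Z-f)+(f-\theta),
\]
and each observer knows one of the two terms. A vector that is nearly orthogonal to two others can be their sum only if they are much longer than it is. So the error $\bar Z-f$ must be large.

The constraints enter only through the next lemma.

\begin{lemma}\label{lem:one}
Every admissible channel $Q$ on $\{\pm1\}^d$ has $\rho(Q)\le4m$.
\end{lemma}

\section{Frequency Estimation}\label{sec:freq}

\begin{theorem}\label{thm:freq}
For all $n,\eps,b$ and $d\ge2$,
\begin{enumerate}
\item[(i)] $\displaystyle \rFE(\ell_2)\le\frac{240\,d}{n\min(M,d)}$ \ and \ $\displaystyle \rFE(\ell_1)\le\frac{16\,d}{\sqrt{n\min(M,d)}}$;
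\item[(ii)] $\displaystyle \rFE(\ell_\infty)\le10\sqrt{\frac{\ln(2d)}{nm}}$.
\end{enumerate}
Moreover, let $c=10^{-3}$. If $M\le c^2d$ and $nM\ge d^2$, then
\[
\rFE(\ell_1)\ge\frac{c\,d}{\sqrt{nM}},\qquad \rFE(\ell_2)\ge\frac{c^2d}{nM}.
\]
\end{theorem}

This contains \cite[Theorem~3.1]{CKO}, whose converse assumes $M=o(d)$ and $nM\ge d^2$. For (i), each client hashes its symbol and applies randomized response. For (ii), the clients run the scheme \eqref{eq:scheme} on one-hot vectors. For the converse, each client of Lemma~\ref{lem:proj} turns its sign vector into a symbol by choosing one coordinate and adding noise. Any frequency estimation scheme then becomes an estimator of $\bar Z$. The proof is in Appendix~\ref{app:freq}.

The two converses also show why the rates depend so differently on $\eps$ and $b$. In mean estimation $\rho$ is controlled by the logarithm of the sum in \eqref{eq:leak}, and in frequency estimation by the sum itself.

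\section{Role of Shared Randomness}\label{sec:rand}

The theorems above place no limit on the public coin. Still, the scheme \eqref{eq:scheme} uses $kd$ shared bits per client, while SQKR needs only $O(k\log d)$. This saving does not require Kashin's representation either, if one gives up the closed form of $\phi_x$.

\begin{proposition}\label{prop:rand}
For $d\ge2$, mean estimation with error at most $72d/(nm)$ is possible with $4k\lceil\log_2d\rceil$ shared bits per client.
\end{proposition}

The proof is in Appendix~\ref{app:rand}. Nothing else in the paper depends on it.

\section{Conclusion}

The optimal rates for mean and frequency estimation under joint privacy and communication constraints follow from elementary facts about random signs. We have not optimized the constants. Like \cite{CKO}, we have considered only non-interactive schemes, whereas the heavier methods of \cite{DR,BCO,ACST} also cover interaction. It would be interesting to know how much of that theory the two projections can replace.

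\appendix

\section{Proof of Theorem~\ref{thm:mean}}\label{app:mean}

\subsection{Achievability}\label{app:ach}

\begin{proof}[Proof of Lemma~\ref{lem:riesz}]
The product has modulus $\prod_j(1+x_j^2)^{1/2}\le e^{1/2}<5/3$. Its factors are independent with mean $1$, so
$\E\big[g_l\prod_j(1+\mathrm i x_jg_j)\big]=\E[g_l(1+\mathrm i x_lg_l)]=\mathrm i x_l$.
Take imaginary parts.
\end{proof}

\paragraph{Privacy and the $\ell_2$ error}
The probabilities in \eqref{eq:scheme} lie between $\frac12(1-\eta/3)$ and $\frac12(1+\eta/3)$. Since $\eta\le1$, any two of them have ratio at most $\frac{3+\eta}{3-\eta}\le1+\eta\le e^\eta$. By \eqref{eq:budget}, the $k$ signs together form an admissible channel for every value of $U$.

The $nk$ vectors $\frac5\eta Y_{it}g_{it}$ are independent. Each has squared norm $25d/\eta^2$, and has mean $X_i$ by Lemma~\ref{lem:riesz}. Hence
\[
\E\|\hat X-\bar X\|_2^2\le\frac{25\,d}{nk\eta^2}\le\frac{50\,d}{nm}.
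\]

\subsection{Lower Bound}\label{app:low}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
For random vectors write $(V,W)=\E\langle V,W\rangle$ and $\|V\|^2=(V,V)$. Consider the sampling noise and its two projections,
\[
\Delta=\bar Z-\theta,\qquad A=\E[\Delta\mid Z^n,Y^n],\qquad B=\E[\Delta\mid\theta,Y^n].
\]
We first estimate their lengths.
\begin{itemize}
\item We have $\|\Delta\|^2=\frac1n\sum_j\E(1-\theta_j^2)=\frac{2d}{3n}$.
\item Given $Z^n$, the messages are independent of $\theta$. Laplace's rule in each coordinate therefore gives $\E[\theta\mid Z^n,Y^n]=\frac n{n+2}\bar Z$. So $A=\frac2{n+2}\bar Z$ and $\|A\|\le2\sqrt d/n$.
\item Given $\theta$, the pairs $(Z_i,Y_i)$ are independent. So $B=\frac1n\sum_i\E[Z_i-\theta\mid\theta,Y_i]$, and the terms are independent and centered given $\theta$. Hence $\|B\|^2\le\rho/n$.
\end{itemize}
Now let $R=\bar Z-f$. The vector $\Delta-B$ is orthogonal to every function of $(\theta,Y^n)$, in particular to $B$ and to $(\Delta-B)-R=f-\theta-B$. Also $(R,\Delta)=(R,A)$, because $R$ is a function of $(Z^n,Y^n)$. Therefore
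\[
\|\Delta\|^2-\|B\|^2=\|\Delta-B\|^2=(R,\Delta-B)=(R,A-B)\le\|R\|\,\big(\|A\|+\|B\|\big).
\]
Multiplying by $n$ gives $2d/3-\rho\le\|R\|\,(2\sqrt d+\sqrt{n\rho})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Fix $\theta$ and discard outputs of probability zero. Let $W=Z-\theta$ and $v_y=\E[W\mid Y=y]$. We must bound $\E\|v_Y\|_2^2=\E\langle v_Y,W\rangle$.

Hoeffding's lemma in each coordinate gives $\E e^{\langle v,W\rangle-\|v\|_2^2/2}\le1$ for every fixed $v$. By Jensen's inequality,
\[
e^{\E\|v_Y\|_2^2/2}
\le\E\,e^{\langle v_Y,W\rangle-\|v_Y\|_2^2/2}
=\sum_y\E\Big[Q(y|Z)\,e^{\langle v_y,W\rangle-\|v_y\|_2^2/2}\Big]
\le\sum_y\max_zQ(y|z).
\]
So \eqref{eq:leak} gives $\E\|v_Y\|_2^2\le2\min(\eps,b)$, which equals $2m$ when $\eps\ge1$.

If $\eps\le1$, the ratio $L=Q(y|Z)/\Pr(Y=y)$ lies in $[e^{-\eps},e^\eps]$, so $|L-1|\le2\eps$. The coordinates of $W$ are independent and centered, with variance at most $1$. Hence
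\[
\|v_y\|_2^2=\E\big[(L-1)\langle v_y,W\rangle\big]\le2\eps\,\E|\langle v_y,W\rangle|\le2\eps\,\|v_y\|_2,
\]
and $\|v_y\|_2^2\le4\eps^2=4m$ for every $y$.
\end{proof}

\paragraph{Completing the proof}
Run any scheme on the unit vectors $X_i=Z_i/\sqrt d$, with $Z^n$ as in Lemma~\ref{lem:proj}. For each value of $U$, the two lemmas apply with $f=\sqrt d\,\hat X$ and $\rho=4m\le d/3$. Averaging over $U$,
\[
\E\|\hat X-\bar X\|_2^2\ge\frac1d\left(\frac{d/3}{2\sqrt d+2\sqrt{nm}}\right)^2\ge\frac d{72\,(d+nm)}.
\]
The worst-case risk is at least this average risk. \qed

\section{Proof of Theorem~\ref{thm:freq}}\label{app:freq}

\subsection{Achieving the $\ell_1$ and $\ell_2$ errors}

\paragraph{Encoding mechanism}
Let $K=\min(\lceil e^\eps\rceil,2^b)$, so that $2\le K\le e^\eps+1$. The public coin supplies independent uniformly random maps $h_i:[d]\to[K]$. Client $i$ sends $Y_i=h_i(X_i)$ with probability $e^\eps/(e^\eps+K-1)$, and each other element of $[K]$ with probability $1/(e^\eps+K-1)$. This channel is admissible.

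\paragraph{Estimation}
Let $I_{ij}$ be the indicator of $h_i(j)=Y_i$. If $j\ne X_i$, then $h_i(j)$ is independent of $Y_i$, so $\E I_{ij}=1/K$. If $j=X_i$, then $\E I_{ij}=1/K+\beta$, where
\[
\beta=\frac{K-1}K\cdot\frac{e^\eps-1}{e^\eps+K-1}\ge\frac{e^\eps-1}{4e^\eps}.
\]
Thus $\hat D(j)=\frac1{n\beta}\sum_i(I_{ij}-1/K)$ is unbiased. The variance of an indicator is at most its mean, so
\[
\E\|\hat D-D\|_2^2\le\frac{1+d/K}{n\beta^2}\le\frac{2d}{n\beta^2\min(K,d)}.
\]
If $\eps\ge1$, then $\beta\ge1/7$ and $K\ge M$. If $\eps<1$, then $\beta^2\ge M/(16e^2)\ge M/120$. In both cases $\beta^2\min(K,d)\ge\min(M,d)/120$, which proves the $\ell_2$ bound. The $\ell_1$ bound follows from
\begin{equation}\label{eq:l1l2}
(\E\|V\|_1)^2\le d\,\E\|V\|_2^2\qquad\text{for random }V\in\mathbb R^d.
\end{equation}

\subsection{Achieving the $\ell_\infty$ error}

Identify each symbol with a standard basis vector, so that $D=\bar X$, and run the scheme \eqref{eq:scheme}. Each coordinate of $\hat X$ is unbiased and is an average of $nk$ independent variables bounded by $5/\eta$. With $\sigma^2=25/(nk\eta^2)\le50/(nm)$, Jensen's inequality and Hoeffding's lemma give, for $\lambda>0$,
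\[
e^{\lambda\E\|\hat X-D\|_\infty}\le\sum_{j}\sum_{\pm}\E e^{\pm\lambda(\hat X(j)-D(j))}\le2d\,e^{\lambda^2\sigma^2/2}.
\]
Taking $\lambda=\sqrt{2\ln(2d)}/\sigma$ yields $\E\|\hat X-D\|_\infty\le\sigma\sqrt{2\ln(2d)}$, which proves (ii).

\subsection{Lower Bound on the $\ell_1$ and $\ell_2$ errors}

\paragraph{From sign vectors to symbols}
Let $s=\lfloor d/2\rfloor\ge d/3$ and $\tau=s/(2\sqrt{nM})$. Since $nM\ge d^2$, we have $\tau\le1/4$. Label $2s$ of the symbols $(j,\pm)$ with $j\in[s]$. Draw $\theta$ and $Z^n$ as in Lemma~\ref{lem:proj}, in dimension $s$, and then independently set
\[
X_i=(j,\pm)\quad\text{with probability}\quad\frac{1\pm\tau Z_i(j)}{2s}.
\]
Run any frequency estimation scheme on $X^n$, and fix the value of $U$. If a client uses the channel $Q$, then its channel from $Z_i$ to $Y_i$ is
\[
\tilde Q(y|z)=\frac1{2s}\sum_{j,\pm}Q(y|j,\pm)+\frac\tau{2s}\sum_jz_j\,\delta_j(y),
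\qquad \delta_j(y)=Q(y|j,+)-Q(y|j,-).
\]

\paragraph{Bounding $\rho(\tilde Q)$}
Fix $\theta$, let $q(y)=\Pr(Y=y)$, and discard outputs with $q(y)=0$. Since $\tilde Q$ is affine in $z$, Bayes' rule gives
$\E[Z(j)-\theta_j\mid Y=y]=\tau(1-\theta_j^2)\delta_j(y)/(2s\,q(y))$. Hence
\[
\E\big\|\E[Z\mid Y]-\theta\big\|_2^2\le\frac{\tau^2}{4s^2}\,T,
\qquad T=\sum_{y,j}\frac{\delta_j(y)^2}{q(y)}.
\]
Each labelled symbol has probability at least $1/(4s)$, so $\sum_j|\delta_j(y)|\le4s\,q(y)$. Also $|\delta_j(y)|\le\max_xQ(y|x)$. By \eqref{eq:leak}, these give $T\le4s\min(e^\eps,2^b)$. Privacy gives
$|\delta_j(y)|\le(e^\eps-1)\min_xQ(y|x)\le(e^\eps-1)q(y)$, so $T\le s(e^\eps-1)^2$ as well. Thus $T\le4sM$, and
\[
\rho(\tilde Q)\le\frac{\tau^2M}s=\frac s{4n}.
\]
Lemma~\ref{lem:proj} now shows that every $f(Y^n)$ satisfies
\begin{equation}\label{eq:const}
\E\|f-\bar Z\|_2^2\ge\left(\frac{2s/3-s/4}{2\sqrt s+\sqrt s/2}\right)^2=\frac s{36}.
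\end{equation}

\paragraph{From the histogram to $\bar Z$}
Let $p=\E[D\mid Z^n]$, so that $\bar Z(j)=\frac s\tau\big(p(j,+)-p(j,-)\big)$. Let $f(j)$ be $\frac s\tau\big(\hat D(j,+)-\hat D(j,-)\big)$, clipped to $[-1,1]$. Then
\[
\|f-\bar Z\|_2^2\le2\|f-\bar Z\|_1\le\frac{2s}\tau\|\hat D-p\|_1.
\]
By \eqref{eq:const}, averaged over $U$, we get $\E\|\hat D-p\|_1\ge\tau/72$. Given $Z^n$, the histogram $D$ is an average of $n$ independent unit vectors, so \eqref{eq:l1l2} gives $\E\|D-p\|_1\le\sqrt{d/n}$. Therefore, when $M\le c^2d$,
\[
\E\|\hat D-D\|_1\ge\frac\tau{72}-\sqrt{\frac dn}
\ge\frac d{\sqrt{nM}}\left(\frac1{432}-\sqrt{\frac Md}\right)\ge\frac{c\,d}{\sqrt{nM}}.
\]
The $\ell_2$ bound follows from \eqref{eq:l1l2}. Again the worst-case risks are at least these averages. \qed

\section{Proof of Proposition~\ref{prop:rand}}\label{app:rand}

We combine two standard devices: limited independence \cite{Jof} and the fourth moment method \cite{Ber}. Let $w=\lceil\log_2d\rceil$ and fix distinct $a_1,\dots,a_d$ in the field with $2^w$ elements. Use $4w$ random bits to draw a uniform polynomial $F$ of degree at most $3$, and let $g_j=\pm1$ according to the first bit of $F(a_j)$. These signs are uniform and $4$-wise independent.

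For a unit vector $v$, the variable $S=\langle v,g\rangle$ therefore has $\E S^2=1$ and $\E S^4\le3$. H\"older's inequality $\E S^2\le(\E|S|)^{2/3}(\E S^4)^{1/3}$ gives $\E|S|\ge1/\sqrt3$. The compact convex set
\[
C=\big\{\E[\phi(g)\,g]:\ |\phi|\le2\big\}
\]
thus satisfies $\max_{u\in C}\langle v,u\rangle=2\,\E|S|\ge1$ for every unit vector $v$. By the separating hyperplane theorem, $C$ contains the unit ball. So each $x$ in the ball has a function $\phi_x$ with $|\phi_x|\le2$ and $\E[\phi_x(g)\,g]=x$.

Use these functions and independent copies of $g$ in \eqref{eq:scheme}, with $6$ in place of $5$. The analysis of Appendix~\ref{app:ach} applies unchanged and gives error at most $36d/(nk\eta^2)\le72d/(nm)$. \qed

\end{document}
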